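\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\imb}{\operatorname{imb}}
\newcommand{\Risk}{\operatorname{Risk}}
\newcommand{\Inf}{\operatorname{Inf}}

\title{Bipartite causal inference with a confounded random network and an arbitrary exposure mapping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In bipartite causal inference with interference, an outcome unit is exposed to the treatments of interventional units through a network. Analyses of observational time series assume that both the treatments and the network are unconfounded. We study the case where neither is. We assume bounded outcomes, a known finite-valued exposure mapping, and observed treatments and binary edges. Given all measured and unmeasured confounders, the edges are independent, with unknown probabilities in a known interval $[\eta,1-\eta]$. When the observed network distribution is close, in a $\chi^2$-type sense, to a known model with independent edges, we show for every mapping that the bias which cannot be removed is determined, to any given accuracy, by a number of edges that does not depend on the size of the network. If an exposure level typically keeps probability bounded below after any $k$ edges are revealed, its time-averaged potential outcome can be estimated from $T$ periods with error of order $\Lambda^{-c/\log\log\Lambda}$, where $\Lambda=\min(T,k)$. Over this class of mappings, the dependence on $T$ is optimal up to $c$. For monotone mappings, we find the limiting minimax error in closed form, up to a constant factor. For these mappings, if positivity holds given the confounders, explicit weights have bias polynomially small in $k$ without any model for the observed network, but no rate uniform in the network size is then possible.
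\end{abstract}

\section{Introduction}

In many studies, treatments are applied to one set of units and outcomes are recorded on another. The two sets are called the interventional and the outcome units, and a bipartite network describes which treatments reach which outcomes \citep{zp}. The outcome is usually assumed to depend on the treatments and the network only through an exposure mapping \citep{as}.

In this manuscript, we ask for which exposure mappings causal effects can be learned when unmeasured confounders drive the treatments, every edge of the network, and the outcome. The confounders may have any dimension and need not vary smoothly in time. We use only the randomness that remains in the edges once the confounders are fixed.

Existing work controls confounding by assumption on the assignment. \cite{doud} and \cite{zigler} assume that the exposure is unconfounded, and \cite{bh} use exogenous shocks with a known assignment process. \cite{sp} follow an outcome unit over time on a random network. They derive unconfoundedness of the exposure, for arbitrary mappings, from joint unconfoundedness of the treatments and the network. Their matching estimators allow unmeasured confounders that are constant or smooth in time. Recent work considers confounded social links \citep{liu}, misspecified mappings \citep{schroder}, and Fourier methods for Bernoulli experiments on networks \citep{le}.

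Closest to our approach is the noise-induced randomization of \cite{eckles}, which builds on \cite{lee}. There, treatment is a threshold of a scalar running variable with a known noise distribution, and weights are chosen to balance the latent variable behind it. We take from that work the idea of balancing a latent variable through noise, and the observation that a lower bound on the noise is enough. Such weights approximate the treatment bridge functions of proximal inference \citep{cui}. A general exposure mapping, however, has no running variable, and our latent variable has one coordinate for each edge. Conditional independence of many causes is also the premise of \cite{wb}, and by itself it does not identify effects \citep{damour}. Here the exposure mapping supplies the additional information, and the confounder is never reconstructed.

Our contributions are as follows.
(a) We replace unconfoundedness by an assumption on the residual randomness of the network and an assumption on its observed distribution (Section~\ref{sec:setup}).
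(b) Under these assumptions, we show for every finite-valued mapping that the bias which cannot be removed comes from boundedly many edges. This gives a necessary and sufficient condition for consistent estimation in large networks (Theorem~\ref{thm:local} and Corollary~\ref{cor:iff}).
(c) We deduce that a positivity condition suffices for estimating heterogeneous immediate and carryover effects, and we find the minimax rate in $T$ over the mappings that satisfy it, up to a constant in the exponent (Theorem~\ref{thm:rate}).
(d) For monotone mappings, we show that asymptotic identification at every noise level is equivalent to a sharp threshold, and we determine what survives without the assumption on the observed distribution (Theorems~\ref{thm:mono} and~\ref{thm:free}).
Limitations are discussed in Section~\ref{sec:disc}. All proofs are in the Supplement.

\section{Wildfire smoke and unmeasured weather}
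\label{sec:example}

In the study of \cite{sp}, the interventional units are $N$ forests and the outcome unit is a city. The treatment $A_{ti}$ records a fire in forest $i$ on day $t$, the connection $G_{ti}$ records transport of its smoke to the city, and $Y_t$ is bicycle use. In their simulations the connections are independent Bernoulli variables, the exposure $E_t$ indicates that $\sum_iA_{ti}G_{ti}$ reaches a cutoff, and the carryover exposure $R_t$ indicates that at least four of the previous seven days were exposed.

Suppose that unrecorded local weather affects both the connections and cycling. As an illustration, let all forests burn, let $N$ be odd, and let $E_t=\one(\sum_iG_{ti}>N/2)$. The weather sets each connection probability $p_{ti}$ to $\eta$ or $1-\eta$ by independent fair coins, and the outcome is $\one(\sum_ip_{ti}>N/2)$ under either exposure. Smoke has no effect, and the observed connections are independent fair coins. Yet, by the central limit theorem, the mean outcomes of exposed and unexposed days differ by $(2/\pi)\arcsin(1-2\eta)$ in the limit of large $N$. Matching in time does not remove this bias, and neither does weighting by the correct exposure probability $1/2$.

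Exposures of interest are often more complicated than a cutoff. An intermediate smoke category is not monotone in the connections, and interactions among sources need not reduce to a single score. We therefore place no restriction on the form of the mapping.

\section{Bipartite interference with time series data and a confounded network}
\label{sec:setup}

\subsection{Exposure mappings and potential outcomes}

We observe the treatments, the binary connections and the outcome over periods $t=1,\dots,T$, together with $L\ge0$ initial periods. Let $W_t\in\{0,1\}^n$, with $n=(L+1)N$, collect the edges of periods $t-L,\dots,t$. Given the treatments, the pair $(E_t,R_t)$ is a known function $H_t(W_t)$ with finitely many values. As in \cite{sp}, the outcome depends on the treatments and the network only through this pair. Thus there are potential outcomes $Y_t(d)\in[0,1]$, one for each level $d=(e,r)$, and $Y_t=Y_t(H_t(W_t))$. We fix a level $d$ and write
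\[
\cS_t=\{w\in\{0,1\}^n:H_t(w)=d\}
\]
for the set of networks that produce it. This can be any subset of $\{0,1\}^n$.

\subsection{Causal estimands for the immediate and carryover effects}

Our target is the temporal average
\[
\mu=\frac1T\sum_{t=1}^TY_t(d).
\]
Contrasts of $\mu$ across levels are average immediate and carryover effects. We can also take $L=0$ and treat $Y_t(e,R_t)$ as the potential outcome of level $e$, which leaves the length of the carryover unrestricted.

For binary exposures, the estimands of \cite{sp} are functions of these averages. Their immediate effect among exposed periods is $\sum_t\{Y_t-Y_t(0,R_t)\}/\sum_tE_t$. Under their no-interaction assumption, their carryover effect is $\sum_t\{Y_t(0,R_t)-Y_t(0,0)\}/\sum_tR_t$.

\subsection{Non-ignorable assignments: assumptions}

Let $\cU_t$ represent everything, measured or not, that is fixed before the edges $W_t$ are drawn.

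\begin{assumption}[Residual randomness of the network]\label{ass:noise}
There are increasing $\sigma$-fields $\cU_t$ such that $H_t$ and $Y_t(\cdot)$ are $\cU_t$-measurable and $W_t$ is $\cU_{t+L+1}$-measurable. Given $\cU_t$, the entries of $W_t$ are independent Bernoulli variables with probabilities $p_{ti}\in[\eta,1-\eta]$, for a known $\eta\in(0,1/2)$.
\end{assumption}

The vector $p_t$ is unobserved. Both it and the treatments can depend on the potential outcomes in any way, and no stationarity or mixing is required. For $L=0$, past networks and outcomes can affect everything that follows. For $L>0$, feedback from the realized edges within a window is excluded.

The second assumption concerns observed quantities only. Let $P_q$ and $\E_q$ refer to independent edges with probabilities $q\in(\eta,1-\eta)^n$, and put
\[
v_i=q_i(1-q_i)-\eta(1-\eta)=(q_i-\eta)(1-\eta-q_i).
\]

\begin{assumption}[Observed network distribution]\label{ass:obs}
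There are observed $\sigma$-fields $\cO_t\subseteq\cU_t$, known vectors $q_t\in(\eta,1-\eta)^n$, and a constant $K$, such that $H_t$ and $q_t$ are $\cO_t$-measurable and
\begin{equation}\label{eq:K}
\sum_{I\subseteq[n]}\frac{\big[\E\{\prod_{i\in I}(W_{ti}-q_{ti})\mid\cO_t\}\big]^2}{\prod_{i\in I}v_{ti}}\le K^2 .
\end{equation}
\end{assumption}

The value $K=1$ means that $W_t$ has distribution $P_{q_t}$ given the observed information. This allows substantial confounding, since the example of Section~\ref{sec:example} has $K=1$. Larger values allow shared confounders and errors in $q_t$. For example, suppose that the edges are independent given $\cO_t$ and a latent factor, with probabilities $m_i$ that satisfy $\sum_i(m_i-q_{ti})^2/v_{ti}\le\kappa$. By Jensen's inequality, \eqref{eq:K} then holds with $K^2=e^\kappa$.

\section{Estimation}

\subsection{Weights that balance the unmeasured edge probabilities}

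Fix a pair $(\cS,q)$. Every function on $\{0,1\}^n$ has an expansion $F=\sum_I\widehat F(I)\chi_I$ in the $P_q$-orthonormal basis $\chi_I(w)=\prod_{i\in I}(w_i-q_i)/\{q_i(1-q_i)\}^{1/2}$. Define
\[
\rho_i^2=\frac{v_i}{q_i(1-q_i)},\qquad \rho_I=\prod_{i\in I}\rho_i .
\]
Here $\rho_i^2$ is the largest share of the variance of edge $i$ that the confounders can explain, and $\rho_i\le\rho:=1-2\eta$. For a weight function $\omega$ and a set of edges $J\subseteq[n]$, let
\[
\imb_J(\omega)=\Big\{\sum_{I\subseteq J}\rho_I^2\,\widehat{(\omega-1)}(I)^2\Big\}^{1/2}.
\]
This measures how far the conditional mean of $\omega(W)$ given the confounders can be from one when only the edges in $J$ are confounded. We minimize it over bounded weights that use only periods at the required level:
\begin{equation}\label{eq:V}
V_J(B)=\min\{\imb_J(\omega):\ \omega=0\text{ off }\cS,\ |\omega|\le B\}.
\end{equation}
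We drop the subscript when $J=[n]$, that is, when every edge may be confounded. Clearly $V_J(B)\le V(B)\le1$. Let $\omega_t$ be the minimizer for $J=[n]$ and the pair $(\cS_t,q_t)$. The estimator is
\begin{equation}\label{eq:est}
\widehat\mu=\frac12+\frac1T\sum_{t=1}^T\omega_t(W_t)\Big(Y_t-\frac12\Big).
\end{equation}

\subsection{The weighting estimators and theoretical guarantees}

We first relate \eqref{eq:V} to the performance of all estimators, following the duality between minimax weights and two-point bounds \citep{donoho}. For a fixed pair $(\cS,q)$, let $\Risk_T$ be the minimax mean absolute error for $\mu$ over all processes that satisfy Assumptions~\ref{ass:noise} and~\ref{ass:obs} with $L=0$ and $(\cS_t,q_t)=(\cS,q)$. Whenever we use $\Risk_T$, we take $K\ge\sqrt2$.

\begin{proposition}\label{prop:risk}
(a) Suppose that Assumptions~\ref{ass:noise} and~\ref{ass:obs} hold and that every pair $(\cS_t,q_t)$ has $V(B)\le\overline V$, for a constant $\overline V$. Then
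\[
\E|\widehat\mu-\mu|\le\tfrac12\big\{K\overline V+B\sqrt{(L+1)/T}\big\}.
\]
(b) For every $(\cS,q)$, we have $\Risk_T\ge\frac12\{V(T)-T^{-1/2}\}$.
\end{proposition}

The problem is therefore to understand $V$, which depends on the whole of $\cS$. In contrast, $V_J$ depends on $\cS$ only through the conditional exposure probability
\[
g_J(x)=P_q(W\in\cS\mid W_J=x).
\]
Our main result reduces the first quantity to the second.

\begin{theorem}[Localization of confounding]\label{thm:local}
There is a constant $C$, depending only on $\eta$, with the following property. For every $n$, every $\cS\subseteq\{0,1\}^n$, every $q\in(\eta,1-\eta)^n$ and every $B\ge2$, with $B'=B^{C\log B}$,
\[
\max_{|J|\le B'}V_J(B')\ \le\ V(B')\ \le\ \max_{|J|\le B'}V_J(B)+\frac1B .
\]
\end{theorem}

Suppose that, for each set of at most $B'$ edges, some weights bounded by $B$ remove confounding of that set. Theorem~\ref{thm:local} says that a single weight function then removes confounding of all $n$ edges at once. Its size does not depend on $n$ or on the mapping.

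\begin{corollary}\label{cor:iff}
For any sequence of pairs $(\cS,q)$ indexed by $n$, let
\[
V^*=\lim_{B\to\infty}\lim_{k\to\infty}\limsup_{n\to\infty}\max_{|J|\le k}V_J(B).
\]
As $T\to\infty$, every limit point of $\limsup_n\Risk_T$ lies in $[V^*/2,\,KV^*/2]$. In particular, $\limsup_n\Risk_T\to0$ if and only if $V^*=0$.
\end{corollary}

Small sets of edges can indeed prevent identification. If $g_J(x)=0$ for some configuration $x$, then $V(B)\ge\prod_{i\in J}v_i^{1/2}$ for every $B$ (Supplement~\ref{sup:risk}). The next condition says that a small set of edges rarely comes close to ruling out the exposure level.

\begin{definition}[Positivity given $k$ edges]
Let $\beta\in(0,1/4]$ and $k\ge2$. The pair $(\cS,q)$ is $(\beta,k)$-positive if $P_q\{g_J(W_J)<\beta\}\le1/k$ for every $J$ with $|J|\le k$.
\end{definition}

This condition involves only the mapping and $q$. It follows from ordinary positivity when no edge is dominant. Let $\Inf_i$ be the $P_q$-probability that changing edge $i$ changes membership in $\cS$, and suppose that $P_q(\cS)\ge\alpha$ and $\max_i\Inf_i\le\iota\le\alpha^2/4$. Then $g_J(W_J)$ has variance at most $|J|\iota/4$, so by Chebyshev's inequality the pair is $(\alpha/4,\alpha\iota^{-1/2})$-positive. For the mappings of Section~\ref{sec:example}, $\iota=O(N^{-1/2})$ when a fixed fraction of the units is treated.

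\begin{theorem}[Positivity in place of unconfoundedness]\label{thm:rate}
(a) Suppose that Assumptions~\ref{ass:noise} and~\ref{ass:obs} hold, that every $(\cS_t,q_t)$ is $(\beta,k)$-positive, and that $\Lambda=\min(T,k)\ge16$. With $B=T^{1/4}$,
\[
\E|\widehat\mu-\mu|\le C(K+\sqrt L)\exp\Big(-c\,\frac{\log\Lambda}{\log\log\Lambda}\Big),
\]
where $c,C>0$ depend only on $\eta$ and $\beta$.

(b) There are $C'$ and $T_0$, depending only on $\eta$, such that for all $\beta$, $k$ and $T\ge T_0$ some $(\beta,k)$-positive pair has
\[
\Risk_T\ge\exp\Big(-C'\frac{\log T}{\log\log T}\Big).
\]
\end{theorem}

For $k\ge T$, the worst-case minimax error is therefore $T^{-\Theta(1/\log\log T)}$. The lower bound is attained by the middle category of a count, so the slow rate already occurs for ordinal exposures. The upper bound requires no outcome model and no restriction on effect heterogeneity.

The reason behind these results is as follows. The potential outcome is related to the network only through the probabilities $p_t$, so its regression on $W_t$ is smoothed by the edge noise. This regression is observed on $\cS_t$, and a bias goes undetected only if a smoothed function is almost zero there without having mean almost zero. We show that, once boundedly many edges are fixed, a smoothed function with a non-negligible mean can be almost zero only with small probability.

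\subsection{Inference}

By Proposition~\ref{prop:risk}(a) and Markov's inequality, the interval
\[
\widehat\mu\pm\frac{K\overline V+B\sqrt{(L+1)/T}}{2\gamma}
\]
covers $\mu$ with probability at least $1-\gamma$. It is conservative, but it is valid in finite samples under any autocorrelation of the potential outcomes. Positivity affects its length and is not needed for its coverage.

\subsection{Monotone exposure mappings}

We call $\cS$ increasing if $w\in\cS$ and $w'\ge w$ imply $w'\in\cS$. Our assumptions are unchanged when an edge $w_i$ is recoded as $1-w_i$, so the results below cover any set that is increasing after such recoding. This includes all four levels of $(E_t,R_t)$ in Section~\ref{sec:example}. Write
\[
\pi_\cS(y)=\sum_{z\in\cS}\prod_iy_i^{z_i}(1-y_i)^{1-z_i},\qquad y\in\mathbb R^n .
\]
For $y\in[0,1]^n$, this polynomial is the probability of $\cS$ under independent edges with probabilities $y$.

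\begin{theorem}\label{thm:mono}
Let $\cS$ be increasing and put $q_i^+=q_i^2/\{q_i-\eta(1-\eta)\}$.

(a) We have $V(\infty)=\{1-\pi_\cS(q^+)\}^{1/2}$, attained by $\omega(w)=\pi_\cS\big((w_iq_i^+/q_i)_{i\le n}\big)$. As $T\to\infty$, every limit point of $\Risk_T$ lies in $[V(\infty)/2,\,KV(\infty)/2]$.

(b) Consider a sequence of such pairs with $q\in[\eta_0,1-\eta_0]^n$ for a fixed $\eta_0>0$. Then $V(\infty)\to0$ for every $\eta\in(0,\eta_0)$ if and only if $\pi_\cS(q+\varepsilon\one)\to1$ for every $\varepsilon\in(0,\eta_0)$.
\end{theorem}

The condition in (b) is the upper half of the sharp threshold property \citep{russo,talagrand}. Thus the mappings whose exposure probability responds most to a small change in the edge probabilities are exactly those for which confounding can be removed.

For monotone mappings we can also drop Assumption~\ref{ass:obs}, provided that positivity holds given the confounders. This allows shared confounders of any dimension.

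\begin{theorem}\label{thm:free}
(a) Suppose that Assumption~\ref{ass:noise} holds, every $\cS_t$ is increasing, and every $(\cS_t,p_t)$ is $(\beta,k)$-positive. Then \eqref{eq:est} with $\omega_t(w)=\pi_{\cS_t}\{w/(1-\eta)\}$ satisfies
\[
\E|\widehat\mu-\mu|\le k^{-c\beta}+\frac12\Big(\frac{1+\eta}{1-\eta}\Big)^n\sqrt{\frac{L+1}T},
\]
where $c>0$ depends only on $\eta$.

(b) For all $\beta$, $k$ and $T$, there are $n$ and an increasing $\cS$ for which the minimax mean absolute error over the processes in (a), with $L=0$ and $\cS_t=\cS$, is at least $1/10-1/(2\sqrt T)$.
\end{theorem}

For monotone mappings, Assumption~\ref{ass:obs} is thus unnecessary for approximate identification. It cannot simply be removed if the required number of periods is to be independent of the network size.

\section{Discussion}
\label{sec:disc}

We showed that residual randomness in a bipartite network can take the place of unconfoundedness. Under Assumptions~\ref{ass:noise} and~\ref{ass:obs}, whether it does so is decided by the exposure probabilities given small sets of edges.

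These assumptions are different from those of \cite{sp}, and not weaker. We need to observe the treatments and the edges, which their wildfire analysis does not. We also need the exposure mapping to be correct as a restriction on the potential outcomes, in the sense discussed by \cite{savje}. The weights can be large and negative, so a direct effect of the edges can be amplified. The program \eqref{eq:V} is convex but has up to $2^n$ variables, and we make no claim about its computation or its performance at the sample size of a particular study.

Three questions remain open. We do not know whether the dependence on $k$ in Theorem~\ref{thm:rate} is optimal, whether all monotone mappings admit a polynomial rate under its assumptions, or whether the bias bound of Theorem~\ref{thm:free}(a) has an analogue for mappings that are not monotone.

\clearpage
\begin{center}\LARGE Supplementary materials\end{center}
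\appendix

\section{Notation and known inequalities}

Unless stated otherwise, $c,C,C_1,\dots$ are positive constants that depend only on $\eta$, and $c,C$ may change from line to line. We identify a function on $\{0,1\}^n$ with its multilinear extension to $\mathbb R^n$. We often use that a multilinear polynomial of independent variables has expectation equal to its value at their means. Define
\[
\|F\|_*^2=\sum_I\rho_I^{-2}\widehat F(I)^2,\qquad
\|Q\|_\rho^2=\sum_I\rho^{-2|I|}\widehat Q(I)^2
\quad\text{for }Q(x)=\sum_I\widehat Q(I)\prod_{i\in I}x_i .
\]
Viewing $F$ as a polynomial in the standardized edges, we have $\|F\|_2\le\|F\|_\rho\le\|F\|_*$. The letters $\Gamma,\Gamma'$ denote independent standard normal vectors. We use two hypercontractive inequalities.

\medskip\noindent\textbf{(H1)} (\citealp[Section 3]{moo}; \citealp[Chapter 10]{od}.) There is $\vartheta=\vartheta(\eta)\in(0,1)$ such that the following holds. Let the $X_i$ be independent, each either standard normal or a standardized Bernoulli variable with probability in $[\eta/2,1-\eta/2]$. Then every multilinear $Q$ satisfies
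\[
\Big\|\sum_I\vartheta^{|I|}\widehat Q(I)\prod_{i\in I}X_i\Big\|_4\le\|Q(X)\|_2 .
\]
Hence $\|Q(X)\|_4\le\vartheta^{-m}\|Q(X)\|_2$ if $Q$ has degree at most $m$. If all $X_i$ are Bernoulli, duality gives $\sum_I\vartheta^{2|I|}\widehat Q(I)^2\le\|Q(X)\|_{4/3}^2$.

\medskip\noindent\textbf{(H2)} \citep{nelson}. For $r\in[0,1]$ and bounded $f$,
\[
\big\|\E\{f(\Gamma)\mid r\Gamma+(1-r^2)^{1/2}\Gamma'\}\big\|_2\le\|f(\Gamma)\|_{1+r^2}.
\]

\section{Proof of the risk bounds}
\label{sup:risk}

By the Cauchy--Schwarz inequality, $\imb_J(\omega)$ is the maximum of $\E_qF(1-\omega)$ over functions $F$ of $w_J$ with $\|F\|_*\le1$. This expression is affine in each of $F$ and $\omega$, and both range over compact convex sets. For finite $B$, the minimax theorem gives
\begin{equation}\label{eq:dual}
V_J(B)=\max\big\{\E_qF-B\,\E_q|F|\one_\cS:\ F\text{ depends only on }w_J,\ \|F\|_*\le1\big\}.
\end{equation}
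In \eqref{eq:dual}, $\E_q|F|\one_\cS=\E_q|F|g_J$, so $V_J$ depends on $\cS$ only through $g_J$.

For one edge, $\|\one(w_i=1)\|_*^2=q_i^2\{v_i+(1-q_i)^2\}/v_i\le q_i^2/v_i$, and symmetrically for $\one(w_i=0)$. The norm is multiplicative across edges. If $g_J(x)=0$, taking $F$ proportional to $\one(w_J=x)$ therefore gives $V(B)\ge\prod_{i\in J}v_i^{1/2}$.

\begin{proof}[Proof of Proposition~\ref{prop:risk}]
Let $\nu$ be the product distribution on $\{\eta,1-\eta\}^n$ with mean $q$. Its coordinates have variances $v_i$, so the functions $\xi_I(z)=\prod_{i\in I}(z_i-q_i)/v_i^{1/2}$ form an orthonormal basis of $L^2(\nu)$. As polynomials, $\chi_I=\rho_I\xi_I$. Hence the multilinear extension of $\omega$ satisfies $\|\omega-1\|_{L^2(\nu)}=\imb(\omega)$.

(a) Since $\omega_t$ vanishes off $\cS_t$,
\begin{equation}\label{eq:split}
\widehat\mu-\mu=\frac1T\sum_t\{Y_t(d)-\tfrac12\}\{\omega_t(W_t)-\omega_t(p_t)\}
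+\frac1T\sum_t\{Y_t(d)-\tfrac12\}\{\omega_t(p_t)-1\}.
\end{equation}
The $t$th term of the first sum has conditional mean zero given $\cU_t$, is $\cU_{t+L+1}$-measurable, and has second moment at most $B^2/4$. Terms in the same residue class modulo $L+1$ are orthogonal. The first average therefore has second moment at most $(L+1)B^2/(4T)$.

For the second average, draw $Z\in\{\eta,1-\eta\}^n$ with independent coordinates and mean $p_t$ given $\cU_t$. Let $\lambda$ be the density of $Z$ given $\cO_t$ with respect to $\nu$, where $q=q_t$. By multilinearity,
\[
\E\{\xi_I(Z)\mid\cO_t\}=\E\{\xi_I(p_t)\mid\cO_t\}=\E\{\xi_I(W_t)\mid\cO_t\},
\]
so $\|\lambda\|_{L^2(\nu)}^2$ equals the left side of \eqref{eq:K}. Since $\omega_t(p_t)=\E\{\omega_t(Z)\mid\cU_t\}$,
\[
\E\{|\omega_t(p_t)-1|\mid\cO_t\}\le\E\{|\omega_t(Z)-1|\mid\cO_t\}\le K\imb(\omega_t)\le K\overline V .
\]
This proves (a).

(b) Let $F$ attain \eqref{eq:dual} for $J=[n]$ and $B=T$. Then $0\le\E_qF\le1$. Put $f=\sum_I\rho_I^{-1}\widehat F(I)\xi_I$, so that $\|f\|_{L^2(\nu)}\le1$. If $Z\sim\nu$ and $W\mid Z\sim P_Z$, the pairs $(Z_i,W_i)$ are independent with correlations $\rho_i$. Hence $\E\{\xi_I(Z)\mid W\}=\rho_I\chi_I(W)$ and $\E\{f(Z)\mid W\}=F(W)$.

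Let $\lambda=1-\E_\nu|f|+|f|$. This is a density with $\lambda\ge|f|$ and $\E_\nu\lambda^2\le2$. Consider two models with independent periods and trivial $\cO_t$. In both, $p_t$ has density $\lambda$ with respect to $\nu$, and the potential outcomes of the other levels are zero. Given $p_t$, the outcome $Y_t(d)$ is Bernoulli with probability $\frac12\pm f(p_t)/\{2\lambda(p_t)\}$, independently of $W_t\sim P_{p_t}$. Both models satisfy the assumptions with $K=\sqrt2$.

The two means of $Y_t(d)$ differ by $\Delta=\E_qF$. The network has the same distribution in both models, and for $w\in\cS$ the probabilities of $\{W_t=w,Y_t=1\}$ differ by $P_q(w)F(w)$. The total variation distance for one period is thus $\zeta=\E_q|F|\one_\cS$. In each model $\E|\mu-\E\mu|\le1/(2\sqrt T)$. Le Cam's two-point bound shows that any estimator has, in one of the models, mean absolute error at least
\begin{equation}\label{eq:lecam}
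\frac\Delta2(1-T\zeta)-\frac1{2\sqrt T}.
\end{equation}
Finally, $\Delta(1-T\zeta)\ge\Delta-T\zeta=V(T)$.
\end{proof}

\section{A small-ball inequality for smoothed functions}

We need an anti-concentration bound in the spirit of \cite{cw} and \cite{nsv}, with constants that depend on neither the dimension nor the degree. We reduce it to one complex variable by rotating two independent Gaussian vectors, a device used for polynomials by \cite{kane}. The one-variable estimate is classical, and we include its proof.

\begin{lemma}\label{lem:strip}
Let $\varphi$ be analytic on $\{|\operatorname{Im}z|<s\}$, with $|\varphi|\le M$ and $\varphi(0)\ne0$. If $|\varphi|\le a$ on a set $\Theta\subseteq[0,\pi/2]$ of Lebesgue measure $|\Theta|>0$, then
\[
\log\frac Ma\le C_s\log\frac M{|\varphi(0)|}\,\log\frac{2e}{|\Theta|},
\]
where $C_s$ depends only on $s$.
\end{lemma}

\begin{proof}
The map $z\mapsto\tanh\{\pi z/(4s)\}$ takes the strip onto the unit disc and fixes $0$. It takes $[0,\pi/2]$ onto $[0,r_0]$ with $r_0<1$, and $\Theta$ onto a set $\Theta'$ with $|\Theta'|\ge c_s|\Theta|$. On the disc, the Blaschke factorization gives
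\[
u:=\log\frac M{|\varphi|}=u_0+\sum_j\mathsf G(\cdot,z_j),\qquad \mathsf G(z,z')=\log\frac{|1-\overline{z'}z|}{|z-z'|},
\]
where $u_0\ge0$ is harmonic and the $z_j$ are the zeros. Put $r_1=(1+r_0)/2$.

The function $u_0$ and the terms with $|z_j|\ge r_1$ are nonnegative and harmonic on $\{|z|<r_1\}$. By Harnack's inequality, each is bounded on $[0,r_0]$ by $C_s$ times its value at $0$. If $|z_j|<r_1$, then $\mathsf G(0,z_j)\ge\log(1/r_1)$, while
\[
\frac1{|\Theta'|}\int_{\Theta'}\mathsf G(x,z_j)\,dx\le\frac1{|\Theta'|}\int_{\Theta'}\log\frac2{|x-\operatorname{Re}z_j|}\,dx\le\log\frac{4e}{|\Theta'|}.
\]
Summing, the average of $u$ over $\Theta'$ is at most $C_su(0)\log(2e/|\Theta|)$. It is also at least $\log(M/a)$.
\end{proof}

For $\varepsilon,\beta\in(0,1/4]$, define
\[
\ell(\varepsilon,\beta)=\log\frac1{\varepsilon\beta}\,\log\frac{\log(1/\varepsilon)}\beta .
\]

\begin{lemma}\label{lem:gauss}
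There is a constant $C_0$ such that, for all $\varepsilon,\beta\in(0,1/4]$ and every multilinear $Q$ with $\|Q\|_\rho\le1$ and $|\E Q(\Gamma)|\ge\varepsilon$,
\[
P\big\{|Q(\Gamma)|\le e^{-C_0\ell(\varepsilon,\beta)}\big\}\le\beta .
\]
\end{lemma}

\begin{proof}
Suppose that $P\{|Q(\Gamma)|\le a\}>\beta$. It suffices to show $\log(1/a)\le C\ell(\varepsilon,\beta)$.

Let $\cD=\{|Q(\Gamma)|\ge\varepsilon/2\}$. Since $\varepsilon\le\E|Q(\Gamma)|\le\varepsilon/2+P(\cD)^{1/2}$, we have $P(\cD)\ge\varepsilon^2/4\ge\varepsilon^3$. Put $\Gamma_\theta=\Gamma\cos\theta+\Gamma'\sin\theta$ and $\varphi(\theta)=Q(\Gamma_\theta)$. The function $\varphi$ is entire and $2\pi$-periodic, and $|\varphi(0)|\ge\varepsilon/2$ on $\cD$.

\emph{A bound on a strip.} For complex $\theta$, the coordinates of $\Gamma_\theta$ are independent and centered, with second absolute moment $\cosh(2\operatorname{Im}\theta)$. Define $s>0$ by $\cosh(4s)=\rho^{-2}$. For $|\operatorname{Im}\theta|\le2s$,
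\[
\E|\varphi(\theta)|^2=\sum_I\widehat Q(I)^2\cosh(2\operatorname{Im}\theta)^{|I|}\le1 .
\]
Let $M_0=\sup_{|\operatorname{Im}\theta|<s}|\varphi(\theta)|$. By periodicity and the sub-mean-value inequality on discs of radius $s$, $M_0^2$ is at most $(\pi s^2)^{-1}$ times the integral of $|\varphi|^2$ over $[-s,2\pi+s]\times[-2s,2s]$. Thus $\E M_0^2\le C_1$, where we may take $C_1\ge1$. With $M=\{8C_1/(\beta\varepsilon^3)\}^{1/2}$, Markov's inequality gives $P(M_0>M\mid\cD)\le\beta/8$.

\emph{Small values near $\pi/2$.} Let $b=\beta/\{4\log(1/\varepsilon)\}$ and $\theta\in[\pi/2-b,\pi/2]$, so that $0\le\cos\theta\le b$. Given $\cD$, the vector $\Gamma_\theta$ has density $P(\cD\mid\Gamma_\theta)/P(\cD)$ with respect to the standard normal distribution. By (H2), the second moment of this density is at most
\[
P(\cD)^{-2b^2}\le\exp\{6b^2\log(1/\varepsilon)\}\le e^{3\beta^2/8}\le1+\beta^2 .
\]
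The total variation distance from the standard normal distribution is therefore at most $\beta/2$, and $P\{|\varphi(\theta)|\le a\mid\cD\}>\beta/2$. Let $\Theta=\{\theta\in[\pi/2-b,\pi/2]:|\varphi(\theta)|\le a\}$. Then $\E(|\Theta|\mid\cD)\ge b\beta/2$ and $|\Theta|\le b$, so $P(|\Theta|\ge b\beta/4\mid\cD)\ge\beta/4$.

Since $\beta/4>\beta/8$, some realization has $|\varphi(0)|\ge\varepsilon/2$, $M_0\le M$ and $|\Theta|\ge b\beta/4$. For this realization, Lemma~\ref{lem:strip} gives
\[
\log\frac1a\le\log\frac Ma\le C\log\frac{2M}\varepsilon\,\log\frac{8e}{b\beta}\le C\ell(\varepsilon,\beta).\qedhere
\]
\end{proof}

\section{Proofs for arbitrary exposure mappings}

\subsection{Reduction to boundedly many edges}

The next lemma transfers Lemma~\ref{lem:gauss} to the network, using the replacement argument of \cite{moo} conditionally on the influential edges. Write $F_J=\E_q(F\mid W_J)$.

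\begin{lemma}\label{lem:key}
There is a constant $C_2$ with the following property. Let $\varepsilon,\beta\in(0,1/4]$ and $\delta=e^{-C_2\ell(\varepsilon,\beta)}$. If $\|F\|_*\le1$ and $\E_q|F|\one_\cS\le\delta$, then some $J$ with $|J|\le1/\delta$ satisfies
\[
\E_q\big\{|F_J|\,\one(g_J\ge\beta)\big\}\le\varepsilon .
\]
\end{lemma}

\begin{proof}
Let $X_i=\chi_{\{i\}}(W)$ with $W\sim P_q$, and regard $F$ as a polynomial in $X$. Put
\[
a=\min\big\{\tfrac12e^{-C_0\ell(\varepsilon/4,\beta/2)},\ c_1\varepsilon^2\beta\big\},
\]
where $c_1$ is chosen at the end. Then $\log(1/a)\le C\ell(\varepsilon,\beta)$.

\emph{Choice of $J$.} Let $m$ be the least integer with $\rho^m\le a^2$, and let $Q$ be the part of $F$ of degree at most $m$. Then $\|F-Q\|_2\le a^2$ and $\|Q\|_\rho\le1$. Define
\[
\kappa_i=\sum_{I\ni i}\widehat Q(I)^2,\qquad\tau=a^8\vartheta^{6m},\qquad J=\{i:\kappa_i>\tau\}.
\]
Since $\sum_i\kappa_i\le\max_jj\rho^{2j}\le C$, we have $|J|\le C/\tau$. Also $\log(1/\tau)\le C\log(1/a)$. For $C_2$ large, it follows that $|J|\le1/\delta$ and $\delta\le a^2$.

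\emph{Gaussian replacement outside $J$.} Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-a,a]$ and zero outside $[-2a,2a]$, with $|\psi'''|\le Ca^{-3}$. Replace $X_i$ by $\Gamma_i$ for $i\notin J$, one coordinate at a time. At step $i$, write $Q=Q_0+x_iQ_1$, where $Q_0$ and $Q_1$ involve only the other coordinates.

The variables $X_i$ and $\Gamma_i$ have the same first two moments and bounded third absolute moments. By Taylor's formula, the conditional mean of $\psi(Q)$ given $X_J$ changes by at most $Ca^{-3}\E(|Q_1|^3\mid X_J)$. By (H1), $\E|Q_1|^3\le\vartheta^{-3m}\kappa_i^{3/2}$. Summing over $i\notin J$,
\begin{equation}\label{eq:inv}
\E\Big|\E\{\psi(Q(X))\mid X_J\}-\E\{\psi(Q(X_J,\Gamma_{J^c}))\mid X_J\}\Big|\le Ca^{-3}\vartheta^{-3m}\tau^{1/2}=Ca .
\end{equation}

\emph{Configurations with a large conditional mean.} For a value $x$ of $X_J$, let $Q_x=Q(x,\cdot)$, let $\overline Q(x)$ be its constant coefficient, and put $\sigma(x)=\max(1,\|Q_x\|_\rho)$. By orthonormality, $\E\|Q_{X_J}\|_\rho^2\le\|Q\|_\rho^2\le1$. Hence $\E\sigma\le2$ and $\E\overline Q^2\le1$. Consider the event
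\[
\cG=\{g_J\ge\beta,\ |\overline Q|\ge\varepsilon\sigma/4\},
\]
which is determined by $X_J$. For $x$ in this event, Lemma~\ref{lem:gauss} applies to $Q_x/\sigma(x)$ and gives $P\{|Q_x(\Gamma_{J^c})|\le2a\}\le\beta/2$. With \eqref{eq:inv}, we obtain
\[
P\{\cG,\ |Q(X)|\le a\}\le\tfrac\beta2P(\cG)+Ca .
\]
By Markov's inequality, $P\{W\in\cS,\ |Q(X)|>a\}\le(\delta+a^2)/a\le2a$. Therefore
\[
\beta P(\cG)\le P(\cG,\ W\in\cS)\le\tfrac\beta2P(\cG)+C_3a,
\]
where $C_3$ does not depend on $c_1$. Thus $P(\cG)\le2C_3a/\beta$.

Finally, $\overline Q=\E(Q\mid X_J)$, so $\|F_J-\overline Q\|_2\le a^2$. Splitting $\{g_J\ge\beta\}$ according to whether $\cG$ occurs,
\[
\E\{|F_J|\one(g_J\ge\beta)\}\le a^2+P(\cG)^{1/2}+\frac\varepsilon4\E\sigma\le a^2+\Big(\frac{2C_3a}\beta\Big)^{1/2}+\frac\varepsilon2 .
\]
This is at most $\varepsilon$ when $c_1$ is small.
\end{proof}

\subsection{Localization}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
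The left inequality is immediate. For the right one, apply Lemma~\ref{lem:key} with $\varepsilon=\beta=1/(2B^2)$. Then $\ell(\varepsilon,\beta)\le C\log^2B$, so $B'\ge1/\delta$ when the constant in the theorem is large.

Let $\|F\|_*\le1$. If $\E_q|F|\one_\cS>\delta$, then $\E_qF-B'\E_q|F|\one_\cS<0$. Otherwise the lemma gives $J$ with $|J|\le B'$ and
\[
\E_q|F_J|\one_\cS=\E_q|F_J|g_J\le\varepsilon+\beta=B^{-2}.
\]
Since $\|F_J\|_*\le1$, formula \eqref{eq:dual} gives $\E_qF=\E_qF_J\le V_J(B)+1/B$. Maximizing over $F$ in \eqref{eq:dual} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
The limits in $k$ and $B$ exist by monotonicity. Theorem~\ref{thm:local} and $V_J\le V$ give $\lim_B\limsup_nV(B)=V^*$. Now apply Proposition~\ref{prop:risk}, with $B=T^{1/4}$ in part (a).
\end{proof}

\subsection{The minimax rate}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
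(a) Here constants may also depend on $\beta$. Let $\varepsilon=\exp(-c\log\Lambda/\log\log\Lambda)$ with $c=\min\{1/4,1/(16C_2)\}$. For $\Lambda$ larger than a constant, $\varepsilon\le1/4$ and $\ell(\varepsilon,\beta)\le4c\log\Lambda$. The value $\delta$ of Lemma~\ref{lem:key} then satisfies $1/\delta\le\Lambda^{1/4}\le\min(B,k)$.

In \eqref{eq:dual}, functions with $\E_q|F|\one_\cS>\delta$ give a negative value. For the others, the lemma and positivity give
\[
\E_qF=\E_qF_J\le\varepsilon+\|F_J\|_2\,P_q(g_J<\beta)^{1/2}\le\varepsilon+k^{-1/2}.
\]
Hence $V(B)\le2\varepsilon$. Since $BT^{-1/2}\le\Lambda^{-1/4}\le\varepsilon$, Proposition~\ref{prop:risk}(a) gives the result. For bounded $\Lambda$, use $V(B)\le1$ and enlarge $C$.

(b) Take $q_i=1/2$, so that $\rho_i=\rho$. Let $X=n^{-1/2}\sum_i(2W_i-1)$ and $\cS=\{|X|\le1\}$. As $n\to\infty$, $g_J(x)$ tends to $2\Phi(1)-1>1/4$, uniformly over $|J|\le k$ and $x$. Here $\Phi$ is the standard normal distribution function. The pair is therefore $(\beta,k)$-positive for large $n$.

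Let $j$ be the least integer with $j!\ge4T$, so that $j\le C\log T/\log\log T$. The moments of $X$ converge to normal moments. For large $n$, we thus have $\E_qX^{2j}\ge j!/2$ and $\E_qX^{4j}\le(4j)^{2j}$. The function $X^{2j}$ has degree at most $2j$ and is at most one on $\cS$. Taking $F$ proportional to it in \eqref{eq:dual},
\[
V(T)\ge\frac{j!/2-T}{\rho^{-2j}(4j)^j}\ge\frac14\Big(\frac{\rho^2}{4e}\Big)^j .
\]
For large $T$ this exceeds $2T^{-1/2}$, and Proposition~\ref{prop:risk}(b) gives the result.
\end{proof}

\section{Proofs for monotone exposure mappings}

Both sets of weights below invert an independent deletion of edges, a standard device in population recovery \citep[see][]{ms}. Monotonicity ensures that they use only periods at the required level. Indeed, if $y_i=0$ whenever $w_i=0$, only networks $z\le w$ contribute to $\pi_\cS(y)$. If $\cS$ is increasing and $w\notin\cS$, none of these lies in $\cS$, so $\pi_\cS(y)=0$.

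\subsection{The exact imbalance}

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
(a) Note that $q_i^+=q_i^2/(q_i^2+v_i)\in(q_i,1)$. Draw $Z\in\{0,1\}^n$ with independent entries and mean $q^+$. Obtain $W$ by keeping edge $i$ of $Z$ with probability $q_i/q_i^+$, independently. Then $W\sim P_q$, $W\le Z$, and
\[
\operatorname{Corr}(W_i,Z_i)^2=\frac{q_i(1-q_i^+)}{(1-q_i)q_i^+}=\rho_i^2 .
\]
It follows that the functions $\E\{\chi_I(W)\mid Z\}$ are orthogonal with norms $\rho_I$. Hence, for every $\omega$,
\[
\imb(\omega)^2=\E\big[\E\{\omega(W)\mid Z\}-1\big]^2 .
\]
If $\omega$ vanishes off $\cS$ and $Z\notin\cS$, then $W\notin\cS$ and the inner expectation is zero. Thus $\imb(\omega)^2\ge1-\pi_\cS(q^+)$. The stated weights vanish off $\cS$ and, by multilinearity, satisfy $\E\{\omega(W)\mid Z\}=\pi_\cS(Z)=\one_\cS(Z)$. They therefore attain the bound. The claim on $\Risk_T$ follows from Proposition~\ref{prop:risk} with $B=\max|\omega|$.

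(b) We have $q_i^+-q_i=q_i\eta(1-\eta)/\{q_i-\eta(1-\eta)\}$. This is at least $\eta/2$, and it is at most $2\eta$ when $q_i\ge2\eta$. The function $\pi_\cS$ is increasing on $[0,1]^n$. Sufficiency follows from (a) with $\varepsilon=\eta/2$, and necessity follows with $\eta=\varepsilon/2$.
\end{proof}

\subsection{Unrestricted shared confounding}

\begin{proof}[Proof of Theorem~\ref{thm:free}(a)]
The weights vanish off $\cS_t$ and are bounded by $\{(1+\eta)/(1-\eta)\}^n$. They satisfy $\omega_t(p_t)=\pi_{\cS_t}\{p_t/(1-\eta)\}\in[0,1]$, and $p_{ti}/(1-\eta)\ge p_{ti}+\eta^2$. By \eqref{eq:split}, it suffices to show that an increasing $(\beta,k)$-positive pair $(\cS,p)$ satisfies
\begin{equation}\label{eq:threshold}
1-\pi_\cS(p+\eta^2\one)\le k^{-1}+k^{-c\beta}
\end{equation}
for some $c\le1$. We adapt the argument of \cite{friedgut}.

For $0\le s\le\eta^2$, put $p'=p+s\one$ and $u(s)=1-\pi_\cS(p')-1/k$. Let $h=\one_\cS$, and compute its coefficients and influences under $P_{p'}$. Since $\cS$ is increasing, $-u'(s)=\sum_i\Inf_i=:\mathcal I$. We claim that
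\begin{equation}\label{eq:ode}
\mathcal I\ge c\beta\,u(s)\log k .
\end{equation}
This is clear if $\mathcal I>k^{1/2}$. Otherwise, $J=\{i:\Inf_i\ge k^{-1/2}\}$ has at most $k$ elements.

The difference of $h$ in coordinate $i$ is an indicator with mean $\Inf_i$. Parseval's identity and (H1), applied to this difference, give
\[
\sum_{I\ni i}\widehat h(I)^2\le\Inf_i,\qquad\sum_{I\ni i}\vartheta^{2|I|}\widehat h(I)^2\le\Inf_i^{3/2}.
\]
Define $m>0$ by $\vartheta^{-2m}=k^{1/8}$. Treating $|I|>m$ and $|I|\le m$ separately,
\begin{equation}\label{eq:junta}
\sum_{I\not\subseteq J}\widehat h(I)^2\le\frac{\mathcal I}m+\vartheta^{-2m}k^{-1/4}\mathcal I\le\frac{C\,\mathcal I}{\log k}.
\end{equation}

Let $g$ and $g'$ be the conditional probabilities of $\cS$ given $W_J$ under $p$ and $p'$. The left side of \eqref{eq:junta} equals $\E_{p'}g'(1-g')$. Monotonicity gives $g'\ge g$, and $\{g<\beta\}$ is a decreasing event. Hence
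\[
P_{p'}(g'<\beta)\le P_{p'}(g<\beta)\le P_p(g<\beta)\le1/k .
\]
It follows that $\E_{p'}g'(1-g')\ge\beta\{\E_{p'}(1-g')-1/k\}=\beta u(s)$, which proves \eqref{eq:ode}. Integrating over $[0,\eta^2]$ and renaming $c$ gives \eqref{eq:threshold}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}(b)]
We use the familiar problem of detecting one shifted mean among many, at its critical signal strength. We construct a decreasing set, which becomes increasing when all edges are recoded.

Split the edges into $M$ groups of size $b$. Let $X_j$ be $b^{-1/2}$ times the sum of $2W_i-1$ over group $j$. Put $u=(2\log M)^{1/2}$, with $M$ so large that $T/(2\sqrt u)\le1/5$, and let $\cS=\{\max_jX_j\le u\}$. Under $P_0$, all edges have probability $1/2$. Under $P_j$, those in group $j$ instead have probability $(1+ub^{-1/2})/2$, which lies in $[\eta,1-\eta]$ for large $b$.

As $b\to\infty$, the probability of $\cS$ given any values of at most $k$ edges tends uniformly to $\Phi(u)^M$ under $P_0$, and to $\Phi(u)^{M-1}/2$ under $P_j$. Both limits exceed $1/4$, because $M\Phi(-u)\le1/(2u)<1/2$. All $M+1$ distributions therefore satisfy the positivity condition for large $b$.

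Let $\lambda_j=(dP_j/dP_0)\one(X_j\le u)$. The likelihood ratio is an increasing function of $X_j$ that converges locally uniformly to $\exp(uX_j-u^2/2)$. Thus $\lambda_j$ is bounded uniformly in $b$, and
\[
\E_0\lambda_j\to\tfrac12,\qquad\E_0\lambda_j^2\to e^{u^2}\Phi(-u)\le\frac M{2u}.
\]
The $\lambda_j$ are independent under $P_0$. For large $b$, their average $\overline\lambda$ therefore satisfies $\E_0|\overline\lambda-1/2|\le u^{-1/2}$.

Independently in each period, let the confounder select $P_0$ with probability $1/2$, and otherwise a uniformly chosen $P_j$. In the first model, $Y_t(d)=0$ if $P_0$ is selected and $Y_t(d)=1$ otherwise. In the second, $Y_t(d)$ is an independent fair coin if $P_0$ is selected and $Y_t(d)=0$ otherwise. The other potential outcomes are zero.

The two means of $Y_t(d)$ are $1/2$ and $1/4$. For $w\in\cS$, the probabilities of $\{W_t=w,Y_t=1\}$ are $P_0(w)\overline\lambda(w)/2$ and $P_0(w)/4$. The total variation distance for one period is thus at most $1/(2\sqrt u)$. The bound \eqref{eq:lecam}, with $\Delta=1/4$ and $T\zeta\le1/5$, gives $1/10-1/(2\sqrt T)$.
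\end{proof}

\end{document}
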